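# The Rate Cost of Triangle-Inequality Schemes for Similarity Queries on Correlated Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity identification scheme stores a short signature of each data item and uses it to reject dissimilar queries, with no false negatives. Practical schemes decide from distances between the query and reference points, or *pivots*. Wu, Wang and Flierl observed numerically that, for correlated Gaussian sources, such schemes improve when run separately on the components of the Karhunen–Loève transform (KLT). We determine how far this approach can go. Data and query are independent and have the same $n$-dimensional Gaussian law, with a limiting spectrum and eigenvalues bounded away from zero and infinity. We find the minimum rate, with a strong converse, for a fixed number $k$ of orthogonal components and $\alpha n$ pivots. The components and pivots may depend on the signature, though not on the query. With $o(n)$ pivots, the KLT with one triangle inequality per component is optimal. For a spectrum without flat parts, attaining the identification rate takes asymptotically one pivot per active frequency. For $M$th order sources and $o(n)$ pivots, the worst-case ratio to the identification rate is $(M+1)/2$ when $k=1$ and asymptotically $\frac12(M/k!)^{1/k}$ for fixed $k$. It stays bounded if and only if $k=\Omega(\log M)$.

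## I. Introduction

A search in a large database can be shortened by first comparing the query with compressed signatures. An item that is wrongly kept costs one more comparison, while an item that is wrongly discarded is lost. One therefore asks for the smallest rate at which false positives are rare and false negatives never occur.

Identification from compressed data goes back to Ahlswede, Yang and Zhang [2]. The smallest rate without false negatives, called the *identification rate*, was found in [3] for i.i.d. Gaussian sources and in [4] for discrete memoryless sources. These works and [5] also develop the TC-△ scheme. It stores a pivot and the distance from the data to that pivot, and it rejects queries by the triangle inequality. Achievable rates appear in [3, Thm. 3] and [4, Thm. 4], and [4] gives a ternary source for which the latter exceeds the identification rate.

The closest work is that of Wu, Wang and Flierl [1], which builds on [6]. It states a reverse water-filling formula for the identification rate of correlated Gaussian sources. It then approximates the rate of TC-△ by an iterative method and reports that one TC-△ scheme per KLT component beats a single scheme on the whole vector. This leaves open how large the advantage can be, and whether more pivots, another transform or a better decision rule would increase it.

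Pivots are also standard in metric indexing. Lower bounds on search time are proved in [7], Euclidean bounds that use several pivots jointly are given in [8], [9], and [10] uses a quantized copy of each item as its pivot. We know of no earlier converse for the signature rate that is specific to such schemes.

In this paper, we prove such a converse and show that it is tight. It covers every encoder and every decision rule that sees the query through distances to signature-dependent pivots in $k$ orthogonal components. The source assumptions are those of Section II. The coupling in the converse is taken from Talagrand's proof of his transportation inequality [11]. The main further difficulty is that the components need not be aligned with the KLT, and we remove it with the Golden–Thompson inequality.

The paper is organized as follows. Section II describes the problem. Section III derives the minimum rate. Section IV finds the number of pivots needed to attain the identification rate. Section V shows that TC-△ schemes on KLT components are optimal with $o(n)$ pivots and computes their worst-case loss. Section VI concludes.

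*Logarithms are natural and rates are in nats. We write $z_+=\max(z,0)$, $h$ for differential entropy and $\preceq$ for the positive semidefinite order. "With high probability" means with probability tending to one as $n\to\infty$. All schemes are Borel measurable.*

## II. Quadratic Similarity Queries

A scheme of rate $R$ consists of a signature map $T$ on $\mathbb R^n$ with at most $e^{nR}$ values and a query function $g(u,y)\in\{\text{no},\text{maybe}\}$. It is *$D$-admissible* if $g(T(x),y)=\text{maybe}$ whenever $\|x-y\|^2\le nD$. A rate is *$D$-achievable* if some sequence of $D$-admissible schemes of that rate has $\Pr\{g(T(X),Y)=\text{maybe}\}\to0$. The identification rate $R^*(D)$ is the infimum of these rates.

Throughout, $X$ and $Y$ are independent $\mathcal N(0,\Sigma)$ vectors. The eigenvalues of $\Sigma=\Sigma_n$ lie in a fixed interval $[a,b]\subset(0,\infty)$, and their empirical law converges to a law $\mu$. Two cases are of main interest.

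- An *$M$th order source* consists of independent blocks with a positive definite $M\times M$ covariance matrix. Here $\mu$ is uniform on the eigenvalues of that matrix.
- For a stationary source with spectral density $a\le\Phi(\omega)\le b$, Szegő's theorem shows that $\mu$ is the law of $\Phi(\omega)$ for uniform $\omega$.

With $\xi\sim\mu$, we put
$$P=\mathbb E\xi,\qquad \delta=P-D/2,$$
and assume $0<D<2P$.

## III. Minimum Rate of Pivot-Based Schemes

### A. A Pivot-Based Model

**Definition.** A scheme is a *$(k,p)$-scheme* if every signature $u$ has an orthogonal decomposition $\mathbb R^n=V_0\oplus V_1\oplus\dots\oplus V_k$, with $\dim V_0\le p$ and projectors $\Pi_j$, such that $g(u,y)$ depends on $y$ only through
$$\Pi_0y,\quad\|\Pi_1y\|,\ \dots,\ \|\Pi_ky\|.$$

Suppose that a scheme splits the query into $k$ orthogonal components and measures $p$ distances in total, each from a component to a pivot in that component's subspace. Taking $V_0$ to be the span of the pivots shows that it is a $(k,p)$-scheme. Conversely, a $(k,p)$-scheme can be run with $p+k$ pivots: merge $V_0$ with $V_1$, and use an orthonormal basis of $V_0$ together with the origin of each component.

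TC-△ is a $(1,1)$-scheme, and the TC-△ component model of [1] is an $(M,M)$-scheme. Every scheme is a $(1,n)$-scheme.

Fix $k\ge1$ and $\alpha\in[0,1]$. Let $R_{k,\alpha}(D)$ be the infimum of the rates that are $D$-achievable by $(k,p_n)$-schemes with $\limsup p_n/n\le\alpha$. In particular, $R_{k,1}=R^*$.

For a random variable $t$, write $t\in\mathcal C_{k,\alpha}$ if some set of at most $k$ values has probability at least $1-\alpha$. Call a triple $(\xi,t,v)$ of positive random variables *feasible* if
$$\xi\sim\mu,\qquad t\in\mathcal C_{k,\alpha},\qquad \mathbb E[v\mid\xi]\le1,\qquad \mathbb E\big[\xi(t+v/t)\big]\le2\delta. \tag{1}$$
The last expectation is the *cost* of the triple, and $\frac12\mathbb E\ln(1/v)$ is its *rate*. The constants $t=\delta/P$ and $v=t^2$ are always feasible. Informally, $v$ is the fraction of variance that the signature leaves unresolved, and $t$ is the weight in the bound $2xy\le x^2/t+ty^2$.

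### B. $D$-admissible Condition

We turn admissibility into a trace inequality, and then into a scalar inequality.

**Lemma 1.** *Let $W$ be uniform on a bounded set of positive volume, and fix an orthonormal basis. There is a standard Gaussian vector $Z$ such that $A=\mathbb E[WZ^T]$ is lower triangular and $K=AA^T$ satisfies*
$$K\preceq\mathbb E[WW^T],\qquad \tfrac12\ln\det(2\pi eK)\ge h(W).$$

*Proof.* Given $W_1,\dots,W_{i-1}$, let $Z_i$ be the increasing function of $W_i$ that has the standard normal law. Then $Z_i$ is independent of $W_1,\dots,W_{i-1}$. So $Z$ is standard Gaussian and $A$ is lower triangular, with $A_{ii}>0$ by monotonicity. Expanding $\mathbb E[(W-AZ)(W-AZ)^T]\succeq0$ gives the first claim.

Talagrand's inequality [11] states that the monotone coupling of a real variable $U$ with a standard normal $Z_i$ satisfies $\mathbb E(U-Z_i)^2\le2D_{\rm KL}(U\|Z_i)$. Equivalently,
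$$\mathbb E[UZ_i]\ge1+h(U)-\tfrac12\ln 2\pi e.$$
Apply this conditionally to $U=W_i/A_{ii}$ and average. The result is $\ln A_{ii}\ge h(W_i\mid W_1,\dots,W_{i-1})-\frac12\ln2\pi e$. Summing over $i$ finishes the proof. ∎

Given a decomposition, let $G$ be the group of orthogonal maps that fix $V_0$ pointwise and preserve each $V_j$.

**Lemma 2.** *Fix $\eta>0$. Let $B$ be $G$-invariant with $\Pr\{Y\in B\}\ge\eta$. Let $S$ have positive volume and distance at least $\sqrt{nD}$ from $B$. Suppose that on $S$ we have $\|x\|^2\le nP+o(n)$, and that each $\|\Pi_jx\|$, $j\ge1$, varies by at most one.*

*Let $K$ come from Lemma 1, with $W$ uniform on $S$ and a basis that starts with a basis of $V_0$. Then some $\Theta\succ0$ acts as a scalar on each of $V_1,\dots,V_k$ and satisfies*
$$\operatorname{tr}\Theta\Sigma+\operatorname{tr}\Theta^{-1}K\le2n\delta+o(n). \tag{2}$$

*Proof.* Subspaces of dimension zero are omitted. The subscript $0$ denotes the $V_0$ block, so $K_0=A_0A_0^T$ by triangularity. Define $\Theta=\Theta_0\oplus t_1I\oplus\dots\oplus t_kI$ by
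$$\Theta_0=\Sigma_0^{-1/2}\big(\Sigma_0^{1/2}K_0\Sigma_0^{1/2}\big)^{1/2}\Sigma_0^{-1/2},\qquad t_j=\sqrt{\frac{\operatorname{tr}\Pi_jK}{\operatorname{tr}\Pi_j\Sigma}}.$$
Since $\Theta_0\Sigma_0\Theta_0=K_0$, the left side of (2) equals $2J$, where
$$J=\operatorname{tr}\Theta_0^{-1}K_0+\sum_{j\ge1}\sqrt{\operatorname{tr}\Pi_jK\,\operatorname{tr}\Pi_j\Sigma}.$$

The vector $\tilde Y_0=\Theta_0^{-1}A_0Z_0$ has law $\mathcal N(0,\Sigma_0)$, and $\mathbb E\langle W_0,\tilde Y_0\rangle=\operatorname{tr}\Theta_0^{-1}K_0$. Extend it to $\tilde Y\sim\mathcal N(0,\Sigma)$ by drawing the other coordinates from their conditional law.

By the Gaussian Poincaré inequality, a 1-Lipschitz function of $\tilde Y$ has variance at most $b$. Thus $\mathbb E\|\Pi_j\tilde Y\|\ge\sqrt{\operatorname{tr}\Pi_j\Sigma}-\sqrt b$. Also $\|\Pi_jW\|\ge\sqrt{\operatorname{tr}\Pi_jK}-1$ always holds, by Lemma 1 and the hypothesis on $S$. Therefore
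$$
\begin{aligned}
\mathbb E\min_{O\in G}\|W-O\tilde Y\|^2
&=\mathbb E\Big[\|W\|^2+\|\tilde Y\|^2-2\langle W_0,\tilde Y_0\rangle-2\sum_{j\ge1}\|\Pi_jW\|\,\|\Pi_j\tilde Y\|\Big]\\
&\le2nP-2J+o(n).
\end{aligned}
$$

On the other hand, the invariance of $B$ gives
$$\min_{O\in G}\|W-O\tilde Y\|\ge\sqrt{nD}-\operatorname{dist}(\tilde Y,B).$$
The last distance has variance at most $b$ and vanishes with probability at least $\eta$. Its second moment is therefore at most $b+b/\eta$. Hence $nD\le2nP-2J+o(n)$, which is (2). ∎

The matrices $\Sigma,\Theta,K$ need not commute. The next lemma replaces them by scalars while keeping the spectrum of $\Theta$. Its joint law of two spectra is of the kind used in [13].

**Lemma 3.** *Let $\Theta,K\succ0$. Partition the eigenvalues of $\Sigma$ into nonempty bins $I_m$, with spectral projectors $E_m$. There is a positive triple $(\xi,t,v)$ in which $\xi$ and $t$ have the empirical eigenvalue laws of $\Sigma$ and $\Theta$, and*
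$$
\begin{aligned}
n\,\mathbb E[\xi(t+v/t)]&\le\operatorname{tr}\Theta\Sigma+\operatorname{tr}\Theta^{-1}K,\\
n\,\mathbb E[\xi v;\ \xi\in I_m]&\le\operatorname{tr}E_mK\quad\text{for all }m,\\
n\,\mathbb E\ln(1/v)&\le\ln\det\Sigma-\ln\det K.
\end{aligned}
$$

*Proof.* Let $(e_i)$ and $(f_l)$ be orthonormal eigenbases of $\Sigma$ and $\Theta$. Draw $(i,l)$ with probability $\langle e_i,f_l\rangle^2/n$, and let $\xi,t$ be the corresponding eigenvalues. Both indices are uniform, and $n\mathbb E[\xi t]=\operatorname{tr}\Theta\Sigma$.

On this finite probability space, let $w>0$ maximize $\mathbb E\ln w$ subject to
$$n\mathbb E[w/t]\le\operatorname{tr}\Theta^{-1}K,\qquad n\mathbb E[w;\ \xi\in I_m]\le\operatorname{tr}E_mK\quad\text{for all }m.$$
Put $v=w/\xi$. Only the third claim remains to be proved.

The Karush–Kuhn–Tucker conditions give $\beta,\lambda_m\ge0$ with $1/w=\beta/t+\lambda_m$ on $\{\xi\in I_m\}$. Set $\Lambda=\sum_m\lambda_mE_m$ and $N=\beta\Theta^{-1}+\Lambda$. Then $N\succ0$, because $\beta=0$ forces all $\lambda_m>0$. Complementary slackness gives $\operatorname{tr}NK=n\mathbb E[w\cdot w^{-1}]=n$. So $\det(NK)\le1$ by the AM–GM inequality.

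The Golden–Thompson inequality [12] states that $\operatorname{tr}e^{H+H'}\le\operatorname{tr}e^He^{H'}$ for symmetric $H,H'$. For $z>0$ it gives
$$\operatorname{tr}e^{-zN}\le\operatorname{tr}\big(e^{-z\beta\Theta^{-1}}e^{-z\Lambda}\big)=n\,\mathbb Ee^{-z/w}.$$
From $\ln x=\int_0^\infty(e^{-z}-e^{-zx})\,dz/z$ we obtain $\ln\det N\ge-n\mathbb E\ln w$. Hence $\ln\det K\le n\mathbb E\ln w$, as required. ∎

### C. $D$-achievable Condition

**Lemma 4.** *If a feasible triple has rate $R_0<\infty$, then $R_{k,\alpha}(D)\le R_0$.*

*Proof.* Replacing $(t,v)$ by $(\theta t,\theta^2v)$ with $\theta<1$ multiplies the cost by $\theta$ and adds $\ln(1/\theta)$ to the rate. We may therefore assume that the cost is below $2\delta$. Fix a small $\epsilon>0$.

*Rounding.* Let $\xi'\in[a,\xi]$ be a finitely valued function of $\xi$ with $\sqrt\xi-\sqrt{\xi'}\le\epsilon/2$. Draw independent copies $(\xi_i',t_i,v_i)$ of $(\xi',t,v)$, and fix a realization for which the empirical averages used below converge to their means. Sort the first $n$ copies by $\xi_i'$ and match them with the sorted eigenvalues $\xi_i$ of $\Sigma$.

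In KLT coordinates, put $X_i'=\sqrt{\xi_i'/\xi_i}\,X_i$, and define $Y'$ likewise. Both have covariance $\Sigma'=\operatorname{diag}(\xi_i')$. With high probability, $\|X-X'\|$ and $\|Y-Y'\|$ are at most $\epsilon\sqrt n$.

*One cell.* Put $P'=\mathbb E\xi'$, $\Delta=\mathbb E[\xi'v/t]$ and $\Theta=\operatorname{diag}(t_i)$. Let
$$c_i=\sqrt{\xi_i'\big(1-\mathbb E[v\mid\xi'=\xi_i']\big)},\qquad W\sim\mathcal N\big(c,\operatorname{diag}(\xi_i'v_i)\big).$$
Let $\pi$ rescale the part of a vector in each eigenspace of $\Sigma'$ so that its squared norm equals the trace of $\Sigma'$ on that eigenspace. Let $\Omega$ be the set of $x$ with
$$\|x-\pi(x)\|\le\epsilon\sqrt n,\qquad\|x\|^2\ge n(P'-\epsilon),$$
$$(x-c)^T\Theta^{-1}(x-c)\le n(\Delta+\epsilon),\qquad\ln\frac{f_W(x)}{f_{X'}(x)}\le n(R_0+\epsilon),$$
where $f$ denotes a density.

By the choice of $c$, the mean energies of $W$ and $X'$ in each eigenspace agree up to $o(n)$. At $x=W$, the last two statistics have means $n\Delta+o(n)$ and $nR_0+o(n)$. All these statistics have variance $o(n^2)$, since their coefficients have bounded averages and maximum $o(n)$. Thus $W\in\Omega$ with high probability, and for large $n$
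$$\Pr\{X'\in\Omega\}\ge\tfrac12e^{-n(R_0+\epsilon)}.$$

*Signatures.* Draw $\lceil e^{n(R_0+2\epsilon)}\rceil$ independent Haar-distributed orthogonal maps $H_u$ that commute with $\Sigma'$. For a fixed $z$ in the range of $\pi$, the point $H_u^Tz$ has the law of $\pi(X')$. So $z\in H_u\pi(\Omega)$ with probability at least $\frac12e^{-n(R_0+\epsilon)}$ for each $u$.

We can therefore fix the maps so that, with high probability, $\operatorname{dist}(X,H_u\Omega)\le3\epsilon\sqrt n$ for some $u$. The signature is the first such $u$. If there is none, we use an extra signature that always returns maybe.

*Queries.* We have $2\langle x-c,y\rangle\le(x-c)^T\Theta^{-1}(x-c)+y^T\Theta y$. Hence every $x\in\Omega$ satisfies
$$\|x-y\|^2\ge q(y):=n(P'-\Delta-2\epsilon)+\|y\|^2-2\langle c,y\rangle-y^T\Theta y. \tag{3}$$
Let $Q=\{y:q(y)\ge n(\sqrt D+5\epsilon)^2\}$, and answer no when $\operatorname{dist}(y,H_uQ)\le\epsilon\sqrt n$. This rule is $D$-admissible by (3).

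For every $u$, the vector $H_u^TY'$ has the law of $Y'$. Moreover, $q(Y')/n$ converges in probability to $2P'-\mathbb E[\xi'(t+v/t)]-2\epsilon$. This exceeds $(\sqrt D+5\epsilon)^2$ for small $\epsilon$, so $\Pr\{\text{maybe}\}\to0$.

Finally, for each of the at most $k$ distinguished values of $t$, take the corresponding eigenspace of $\Theta$ and intersect it with $c^\perp$. Let $V_j$ be its image under $H_u$, and let $V_0$ be the orthogonal complement of their sum. The rule is $G$-invariant, and $\dim V_0\le\alpha n+o(n)$. ∎

### D. Minimum Rate $R_{k,\alpha}$

**Theorem 1.** *For the sources of Section II, fixed $k\ge1$, $\alpha\in[0,1]$ and $0<D<2P$,*
$$R_{k,\alpha}(D)=\min\Big\{\tfrac12\,\mathbb E\ln(1/v):(\xi,t,v)\text{ satisfies (1)}\Big\}. \tag{4}$$
*At any smaller rate, every sequence of $D$-admissible $(k,p_n)$-schemes with $\limsup p_n/n\le\alpha$ has $\Pr\{\text{maybe}\}\to1$.*

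*Proof.* Lemma 4 gives achievability. Suppose that such schemes have rate $R$ and $\Pr\{\text{no}\}\ge2\eta>0$ along a subsequence. We construct a feasible triple of rate at most $R$.

Divide $[a,b]$ into $\lceil\sqrt n\rceil$ equal bins, with spectral projectors $E_m$. Call $x$ typical if
$$\sum_m\Big|\|E_mx\|^2-\operatorname{tr}E_m\Sigma\Big|\le n^{4/5},\qquad x^T\Sigma^{-1}x\ge n-n^{4/5}.$$
Since $\operatorname{Var}\|E_mX\|^2\le2b^2\operatorname{rank}E_m$, the sum has mean $O(n^{3/4})$. So $X$ is typical with high probability.

Let $B_u=\{y:g(u,y)=\text{no}\}$. The signatures with $\Pr\{Y\in B_u\}\ge\eta$ have total probability at least $\eta$. Split the typical part of each of their cells according to the integers $\lfloor\|\Pi_jx\|\rfloor$, $1\le j\le k$. This gives at most $e^{nR+o(n)}$ pieces, so one piece $S$ has probability at least $e^{-nR-o(n)}$.

The density of $X$ on $S$ is at most $\det(2\pi e\Sigma)^{-1/2}e^{o(n)}$. For $W$ uniform on $S$, it follows that $h(W)\ge\frac12\ln\det(2\pi e\Sigma)-nR-o(n)$. Lemma 1 and typicality now give
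$$\ln\det\Sigma-\ln\det K\le2nR+o(n),\qquad\sum_m(\operatorname{tr}E_mK-\operatorname{tr}E_m\Sigma)_+\le n^{4/5}.$$

By admissibility, Lemma 2 applies to $S$ and its set $B_u$. Lemma 3 then yields triples $(\xi_n,t_n,v_n)$ with cost at most $2\delta+o(1)$, rate at most $R+o(1)$, and $t_n\in\mathcal C_{k,p_n/n}$. As the bins shrink, every continuous $\phi\ge0$ satisfies
$$\limsup_n\mathbb E[\xi_nv_n\phi(\xi_n)]\le\int z\,\phi(z)\,d\mu(z). \tag{5}$$

The means of $t_n$, $v_n$, $v_n/t_n$ and $|\ln v_n|$ are bounded. The triples are therefore tight in $[a,b]\times(0,\infty)^2$, and we take a subsequential limit $(\xi,t,v)$. Fatou's lemma preserves the cost bound and turns (5) into $\mathbb E[v\mid\xi]\le1$. It also preserves the rate bound, because $(\ln v_n)_+$ is uniformly integrable.

Along a further subsequence, the $k$ distinguished values of $t_n$ converge in $[0,\infty]$. Every closed neighborhood of the set of limits contains $t$ with probability at least $1-\alpha$. Thus $t\in\mathcal C_{k,\alpha}$, and the limit is feasible. The same compactness argument, applied to a minimizing sequence, shows that the minimum is attained. ∎

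The theorem shows that each component supplies one value of the weight $t$, and each pivot frees the weight in one dimension.

## IV. Number of Pivots for Gaussian Sources with Memory

Let $\tau$ solve $\mathbb E\min(\xi,\tau)=\delta$, which is the same as $D=2\mathbb E(\xi-\tau)_+$. Put
$$\ell=\big(\ln(\xi/\tau)\big)_+.$$
The formula $R^*(D)=\mathbb E\ell$ is due to [1], where it is obtained by optimizing within the component model. We need it as a bound for all schemes, and the next proof supplies this too.

**Theorem 2.** *Under the assumptions of Theorem 1, $R^*(D)=\mathbb E\ell$, and $R_{k,\alpha}(D)=R^*(D)$ if and only if $\ell\in\mathcal C_{k,\alpha}$. If $\mu$ has no atoms, then for every $k$ this condition is*
$$\alpha\ge\Pr\{\xi>\tau\}.$$

*Proof.* Put $\lambda=(\tau-\xi)_+$, so that $\xi+\lambda=\tau e^\ell$ and $\mathbb E\lambda=\tau-\delta$. For a feasible triple, the inequalities $t+v/t\ge2\sqrt v$ and $v-1\ge2(\sqrt v-1)$ give
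$$2\delta\ge\mathbb E\big[\xi(t+v/t)+\lambda(v-1)\big]\ge2\tau\,\mathbb E\big[e^\ell\sqrt v\big]-2(\tau-\delta). \tag{6}$$
Hence $\mathbb E[e^\ell\sqrt v]\le1$, and Jensen's inequality shows that the rate is at least $\mathbb E\ell$.

Equality forces $\sqrt v=e^{-\ell}$. Then (6) is tight, which forces $t=e^{-\ell}$. Conversely, this pair is feasible exactly when $\ell\in\mathcal C_{k,\alpha}$, and that always holds for $\alpha=1$. Since the minimum in (4) is attained, the first two claims follow. If $\mu$ has no atoms, the only possible atom of $\ell$ is $0$. ∎

**Example 1.** Consider the unit-variance Gauss–Markov source with correlation $0<\rho<1$. Its law $\mu$ has no atoms, and its spectral density has minimum $(1-\rho)/(1+\rho)$. For $4\rho/(1+\rho)\le D<2$ we have $\tau=\delta$, and almost every frequency is active. So $R_{k,\alpha}(D)>R^*(D)$ for every $k$ and every $\alpha<1$. Attaining the identification rate takes $n-o(n)$ pivots.

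## V. Component-Based Model with TC-△ Schemes

### A. Optimality of the KLT

Divide the KLT coordinates into $k$ fixed bands, and write $x_j,y_j$ for the parts of $x,y$ in band $j$. A *$k$-band TC-△ scheme* encodes each $x_j$ separately by a pivot $c_j$ and a radius $r_j\ge\|x_j-c_j\|$. It answers no when
$$\sum_{j=1}^k\big(\|y_j-c_j\|-r_j\big)_+^2>nD. \tag{7}$$
The triangle inequality makes this rule $D$-admissible.

In [1], the threshold is instead divided among the components and their answers are combined by a logical AND. That rule can reject a similar pair whose difference lies in a single component, so we use (7).

**Theorem 3.** *Under the assumptions of Theorem 1, $k$-band TC-△ schemes achieve every rate above $R_{k,0}(D)$. Moreover,*
$$R_{1,0}(D)=R_{\rm RD}\!\left(\frac{(2P-D)^2}{4P}\right), \tag{8}$$
*where $R_{\rm RD}$ is the quadratic rate-distortion function of the source.*

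*Proof.* Take a minimizer of (4) with $\alpha=0$. We first arrange that $v\le1$ almost surely.

Let $t^*$ be the smaller of $1$ and the largest value of $t$. Work conditionally on $\xi$, and let a bar denote the conditional geometric mean, so that $\bar v\le1$. We construct $(t',v')$ with $v'\le1$, $\overline{v'}=\bar v$ and no larger conditional cost. The values of $t'$ will be among those of $\min(t,1)$.

*Case $\bar v\ge t^*$.* Take $(t',v')=(t^*,\bar v)$. Then
$$\mathbb E[t+v/t\mid\xi]\ge\bar t+\bar v/\bar t\ge t^*+\bar v/t^*.$$
The last step holds because either $\bar t\le t^*\le\sqrt{\bar v}$ or $t^*=\bar v=1$.

*Case $\bar v<t^*$.* Let $t'=t^*$ with probability $\theta$, and $t'=\min(t,1)$ otherwise. Choose the least $\theta\in[0,1]$ for which $u=\bar v/\overline{t'}\le1$, and put $v'=ut'$. Either $\theta=0$, or $u=1$ and $t'$ lies between $t$ and $1$. In both cases $t-u\ln t\ge t'-u\ln t'$. Together with $v/t\ge u+u\ln(v/(ut))$, this gives
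$$\mathbb E[t+v/t\mid\xi]\ge\mathbb E[t'\mid\xi]+u=\mathbb E[t'+v'/t'\mid\xi].$$

We may thus assume $v\le1$. For each value $t_j$ of positive probability, put $P_j=\mathbb E[\xi;\,t=t_j]$ and $\Delta_j=\mathbb E[\xi v;\,t=t_j]$. After multiplying $v$ by a constant slightly below one, we have $\Delta_j<P_j$ and $\sum_j\sqrt{P_j\Delta_j}<\delta$. By sampling and sorting as in Lemma 4, choose bands so that the empirical law of eigenvalue and band converges to the law of $(\xi,t)$.

By the Gaussian rate-distortion theorem [14], any rate above $\frac12\mathbb E[\ln(1/v);\,t=t_j]$ allows a reproduction $\hat X_j$ with $\|X_j-\hat X_j\|^2\le n\Delta_j$ with high probability. Set
$$\theta_j=\sqrt{\Delta_j/P_j},\qquad c_j=\frac{\hat x_j}{1-\theta_j},\qquad r_j=\big\lceil\|x_j-c_j\|\big\rceil.$$
Radii above $n$ are replaced by $\infty$, so the radii take $O(\log n)$ nats.

For $0<\theta<1$ and $z,r\ge0$, we have $(z-r)_+^2\ge(1-\theta)z^2-(\theta^{-1}-1)r^2$. For $c=\hat x/(1-\theta)$, expansion gives
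$$(1-\theta)\|y-c\|^2-(\theta^{-1}-1)\|x-c\|^2=\|x\|^2+(1-\theta)\|y\|^2-2\langle\hat x,y\rangle-\frac{\|x-\hat x\|^2}{\theta}.$$
By independence, $\langle\hat X_j,Y_j\rangle=o(n)$ with high probability. The $j$th term of (7) is therefore at least $2n(P_j-\sqrt{P_j\Delta_j})-o(n)$ with high probability, and the sum exceeds $nD$.

For $k=1$, minimizing the cost over the constant $t$ reduces the cost constraint to $\mathbb E[\xi v]\le\delta^2/P$. With $v\le1$, this is the reverse water-filling problem for $R_{\rm RD}(\delta^2/P)$. ∎

With $k$ components and $o(n)$ pivots, the rate of this scheme cannot be lowered by joint encoding, by a signature-dependent orthogonal transform, or by any other use of the distances.

### B. Worst-Case Loss with $k$ Components

Define
$$\Gamma(M,k)=\sup\frac{R_{k,0}(D)}{R^*(D)},$$
where the supremum is over all $M$th order sources and all $0<D<2P$. For a nonzero vector $\ell\in[0,\infty)^M$, let $\operatorname{maj}_k(\ell)$ be the least value of $\sum_mf_m$ over vectors $f\ge\ell$ with at most $k$ distinct entries. Put
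$$\gamma(M,k)=\sup_\ell\frac{\operatorname{maj}_k(\ell)}{\sum_m\ell_m}.$$

**Lemma 5.** $\Gamma(M,k)=\frac12\big(1+\gamma(M,k)\big)$.

*Proof.* Given a source, take $\ell$ from Section IV and an optimal majorant $f$. The choice $t=e^{-f}$, $v=e^{-f-\ell}$ is feasible, since $\xi(t+v/t)\le2\min(\xi,\tau)$. Its rate is $\frac12\mathbb E[\ell+f]$, which proves the upper bound.

Conversely, given $\ell$ and $L>0$, take the eigenvalues $\xi_m=e^{L\ell_m}$ and choose $D$ so that $\delta=1$. Then $\tau=1$ and $R^*=\mathbb E\ln\xi=\frac LM\sum_m\ell_m$. For a feasible triple, put $\hat\xi=\mathbb E[\xi\mid t]$. From $\ln z\le z-1$ and the cost constraint,
$$\mathbb E\ln(\xi v/t)+\mathbb E\ln(\hat\xi t)\le0.$$
So the rate is at least $\frac12(R^*+\mathbb E\ln\hat\xi)$.

With $q_j=\Pr\{t=t_j\}$ and $P_j=\mathbb E[\xi;\,t=t_j]$, we have $\mathbb E\ln\hat\xi=\sum_jq_j\ln(P_j/q_j)$. This is concave in the probabilities $\Pr\{t=t_j\mid m\}$, so a deterministic grouping minimizes it. The mean eigenvalue of a group is at least $1/M$ times the largest one. Hence
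$$\mathbb E\ln\hat\xi\ge\frac LM\operatorname{maj}_k(\ell)-\ln M.$$
Letting $L\to\infty$ completes the proof. ∎

**Theorem 4.** *The worst-case ratio for $M$th order Gaussian sources and $o(n)$ pivots satisfies the following.*

1. *$\Gamma(M,1)=(M+1)/2$.*
2. *For fixed $k$ and $M\to\infty$, $\ \Gamma(M,k)\sim\frac12(M/k!)^{1/k}$.*
3. *If $M\to\infty$ and $(\ln M)/k\to\theta\in(0,\infty)$, then $\Gamma(M,k)\to\frac12+\frac{e^\theta-1}{2\theta}$.*

*Proof.* By Lemma 5 it suffices to evaluate $\gamma$. We may take $\ell$ nonincreasing. Then
$$\operatorname{maj}_k(\ell)=\min_{1=m_0\le\dots\le m_k=M+1}\ \sum_{j=0}^{k-1}(m_{j+1}-m_j)\,\ell_{m_j}. \tag{9}$$
For $k=1$ this is $M\ell_1$. So $\gamma(M,1)=M$, which is part 1.

For the upper bounds, let $0<z_1\le\dots\le z_k$ be random with $z_k\ge M$, and put $z_0=0$. Use the groups $\{m:z_{j-1}<m\le z_j\}$, and let $N(x)=\min\{z_j:z_j\ge x\}$. For $\ell_m=\mathbf 1\{m\le x\}$, the sum in (9) is at most $N(x)$. Every nonincreasing $\ell$ is a nonnegative combination of these vectors. Hence
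$$\gamma(M,k)\le\max_{x\in\{1,\dots,M\}}\mathbb EN(x)/x. \tag{10}$$
Below, $U$ is uniform on $[0,1]$.

*Part 3.* We use randomly shifted geometric thresholds, a standard device in online bidding [15]. Let $q=M^{1/(k-1)}$ and $z_j=q^{j-1+U}$. Then $\log_q(N(x)/x)$ is uniform on $[0,1]$, so (10) gives $\gamma\le(q-1)/\ln q$.

For $\ell_m=1/m$, the sum in (9) is $\sum_j(m_{j+1}/m_j-1)$. The AM–GM inequality gives
$$\gamma\ge\frac{k\big((M+1)^{1/k}-1\big)}{1+\ln M}.$$
Both bounds tend to $(e^\theta-1)/\theta$.

*Part 2, upper bound.* Put $c=(M/k!)^{1/k}$ and
$$F_j(u)=\frac{k!\,c^j\,u^{k-j}}{(k-j)!},\qquad0\le j\le k,\quad 0\le u\le1.$$
Then $F_k=M$, and $\int_0^uF_{j+1}=cF_j(u)$ for $j<k$. Let $s_j=\sum_{i\le j}F_i(1)$, so that $s_0=1$. Take $z_j=s_{j-1}+F_j(U)$, which lies in $[s_{j-1},s_j]$.

If $x\ge s_{k-1}$, then $N(x)\le z_k\le(c+1)x$. Otherwise $x=s_{j-1}+F_j(u)$ for some $1\le j<k$ and $u\in[0,1]$, and
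$$\mathbb EN(x)\le\int_0^u(s_j+F_{j+1})+\int_0^1(s_{j-1}+F_j)\le(c+1)x+us_j.$$
We claim that $us_j=O(c^{1-1/k}x)$. For $u\le c^{-1/k}$, this follows from $s_j=O(cs_{j-1})$. For larger $u$, it follows from $s_j=O(F_j(1))$ and $x\ge u^kF_j(1)$. Hence $\gamma\le c+O(c^{1-1/k})$.

*Part 2, lower bound.* For $0\le j<k$, define a nonincreasing function $g_j$ by
$$g_j(F_j(u))=\frac{(1-u)^j}{j!\,c^j},\qquad g_j(x)=0\ \text{ for }x>F_j(1),$$
with $0^0=1$. The beta integral gives $\int_0^\infty g_j=1$. Put $\ell_m=\sum_jg_j(m)$. By monotonicity, $\sum_m\ell_m\le k$ and $m\ell_m\le k$.

Given $(m_j)$, choose $u_j$ with $F_j(u_j)=\min(m_j,F_j(1))$ for $j<k$, and set $u_k=1$. The sum in (9) is at least
$$\sum_{j=0}^{k-1}m_{j+1}\,g_j(m_j)-k^2\ \ge\ kc\sum_{j=0}^{k-1}\binom{k-1}{j}(1-u_j)^j\,u_{j+1}^{k-1-j}-k^2.$$

The last sum is at least one. To see this, sort $k-1$ independent uniform variables as $U_{(1)}\ge\dots\ge U_{(k-1)}$. Let $j$ be the largest index with $U_{(j)}>u_j$, or $j=0$ if there is none. Then some $j$ of the variables exceed $u_j$, and the others are at most $u_{j+1}$. The sum is the union bound over these events, one of which always occurs. Thus $\gamma\ge c-k$. ∎

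Since $\Gamma$ is nonincreasing in $k$, part 3 shows that the worst-case ratio stays bounded as $M\to\infty$ exactly when $k=\Omega(\log M)$. It tends to one exactly when $k/\log M\to\infty$.

### C. Comparisons

For an i.i.d. Gaussian source, (8) gives $R_{1,0}=\ln(P/\delta)=R^*$. A single, suitably scaled pivot is therefore optimal, contrary to the numerical gap reported in [1]. This special case is already implicit in [3, Thms. 3 and 4].

For a correlated source with $\delta\le a$, every frequency is active, and (8) gives
$$R_{1,0}(D)-R^*(D)=\tfrac12\big(\ln\mathbb E\xi-\mathbb E\ln\xi\big).$$
The right side is the classical transform coding gain, expressed as a rate. In Example 1 it equals $\frac12\ln\frac1{1-\rho^2}$. This is about $0.49$ bit per sample for $\rho=0.7$ and $1.20$ bits for $\rho=0.9$.

For an $M$th order source, Theorems 2 and 3 show that $M$ TC-△ schemes combined by (7) attain $R^*$. The advantage of the component model over a single TC-△ scheme is thus at most a factor $(M+1)/2$ in rate. The ill-conditioned sources with eigenvalues $(e^L,1,\dots,1)$ approach this factor at $\delta=1$ as $L\to\infty$.

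## VI. Conclusions

For independent Gaussian data and queries with a common spectrum bounded away from zero and infinity, we found the exact tradeoff among the rate, a fixed number of orthogonal components, and the number of signature-dependent pivots. With $o(n)$ pivots, TC-△ schemes on KLT bands are optimal in this class. For $M$th order sources, order $\log M$ bands are necessary and sufficient to keep their worst-case rate within a constant factor of the identification rate.

These bounds concern what Euclidean distances reveal about the query. They do not bound running time, since the weighted quadratic form (3) with unrestricted weights leads to the identification rate. Pivots chosen adaptively from the query are not covered.
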